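\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bl}{\boldsymbol{\lambda}}

\title{Time-Limited $H_2$ Model Order Reduction of Generic SISO Systems:\\
the Exact Error Rate and a Critical Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the exponential rate of the globally optimal $H_2(\tau)$ reduction error when the order $r$ and the horizon $\tau$ grow in proportion. We consider single-input single-output systems whose transfer function is holomorphic outside a regular compact set $K$ in the open left half-plane. The rate is the marginal energy of a condenser whose plates are $K$ and the imaginary axis, with the charge density on the axis limited to $\tau/4\pi$. It is exact for almost every such system, and for every relaxation system whose spectral measure has a power-type lower bound on $K$. For an arbitrary system it bounds the geometric mean of the errors over the orders. In the two exact cases there is a sharp critical horizon $\kappa_K r$. Above it, no time-limited method improves on the exponent of ordinary $H_2$ optimal reduction. Below it, the optimal error is exponentially smaller. When $K$ is a real interval we express the rate by elliptic integrals. For symmetric systems we then attain it with a single projection, which preserves stability and interpolates the time-limited transfer function exactly.
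\end{abstract}

\section{Introduction}

A large linear model is often needed only during a transient. Time-limited model order reduction tries to profit from this by asking for accuracy on an interval $[0,\tau]$ and nowhere else. The expectation is that fewer states will then suffice. This paper asks when that expectation is correct, and how large the saving is.

On the infinite horizon the dependence of the error on the order is classical. Suppose the singularities of the transfer function lie in a compact set $K$ in the left half-plane, and let $V_K$ be the Green energy of $K$. The best rational approximation error of degree $r$ behaves like $e^{-2rV_K}$ for Markov functions \citep{Gonchar}. The same holds for functions with branch points if $K$ is the extremal system of cuts \citep{GR}. \citet{Parfenov} and \citet{Prokhorov} proved the corresponding bound for the geometric mean of the errors of an arbitrary function. Locally $H_2$ optimal models are usually computed by the Iterative Rational Krylov Algorithm (IRKA) of \citet{GAB}.

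For a finite horizon, time-limited balanced truncation (TL-BT) is due to \citet{GJ}, and \citet{RK} bound its error. \citet{Kurschner} studies the faster decay of the time-limited Gramian eigenvalues on short horizons. First-order conditions for $H_2(\tau)$ optimality are derived in \citet{Goyal} and \citet{Sinani}. Our starting point is \citet{Das}, who introduce the algorithm LT-IRKA and assess near optimality by the residuals in these conditions. In their experiments the advantage over IRKA ranges from a factor of about four to more than ten orders of magnitude, depending on $\tau$. They also note that suitable interpolation points are not known in advance, and that their projection interpolates only approximately. None of these works determines the size of the optimal error.

In approximation theory, \citet{BM} construct exponential sums on an interval from singular vectors of finite Hankel matrices. \citet{CP} relate interpolation by exponentials on a fixed domain to logarithmic capacity. To our knowledge, no sharp rate was known for free exponents on a horizon proportional to the order.

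Let $E_r(\tau)$ be the least $H_2(\tau)$ error over all real models of order $r$, stable or not. For single-input single-output (SISO) systems and regular $K$ we prove the law
\begin{equation}\label{law}
\frac1\tau\log E_r(\tau)\longrightarrow -J'(\rho)
\qquad\text{as }\tau\to\infty,\quad \frac r\tau\to\rho\in(0,\infty).
\end{equation}
Here $J(\rho)$ is the least logarithmic energy of a charge $\rho$ on $K$ together with a charge $-\rho$ on the imaginary axis, the latter having density at most $1/4\pi$. The law holds for almost every system and for thick relaxation systems, both defined in Section~\ref{sec:prelim}. Its integrated form is an upper bound for every system. The density limit is inactive precisely when $\tau/r$ is at least an explicit number $\kappa_K$, and this gives the critical horizon.

Several ingredients are borrowed. The Fourier coefficients of an exponential sum are values of a rational function, a fact used for signal recovery by \citet{DP}. Equilibrium problems with a density constraint are due to \citet{Rakhmanov} and \citet{DS}. The closest earlier work is that of \citet{BG}, who use a constrained condenser for the Zolotarev problem on discrete sets. The idea of estimating products of singular values is Parfenov's. His argument relies on the theorem of \citet{AAK}, which does not apply on a finite interval, so we prove a substitute with polynomial loss.

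Section~\ref{sec:prelim} introduces the systems and the energy problem. Section~\ref{sec:hankel} compares $E_r(\tau)$ with Hankel singular values on half the horizon. Section~\ref{sec:law} proves \eqref{law} and compares it with the infinite horizon. Section~\ref{sec:interp} solves the energy problem for an interval and derives an interpolatory method from the solution. Section~\ref{sec:num} evaluates the formulas in an example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $K$ is a compact subset of $\{\re s<0\}$, symmetric about the real axis. We assume that $K$ is \emph{regular}: it has positive capacity, and the Green function of the unbounded component of its complement tends to zero at the boundary. Any finite union of intervals, arcs and closed Jordan regions is regular.

\paragraph*{Systems and errors:}
Let $\mathcal S(K)$ be the space of real impulse responses $g$ whose transfer function $G$ is holomorphic outside $K$ and vanishes at infinity. It contains $g(t)=Ce^{At}B$ for every real SISO system in which $A$ is a matrix or a bounded operator with spectrum in $K$. By Cauchy's formula,
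\begin{equation}\label{rep}
g(t)=\int e^{\lambda t}\,dm(\lambda),
\end{equation}
where $m$ is a complex measure with $m(\bar Z)=\overline{m(Z)}$. It can be chosen on any symmetric compact neighbourhood $K'$ of $K$ in the open left half-plane. The time-limited transfer function and the optimal error are
\[
G_\tau(s)=\int_0^\tau g(t)e^{-st}dt,\qquad
E_r(\tau)=\inf_{\hat g}\|g-\hat g\|_{H_2(\tau)} .
\]
Here $\|\cdot\|_{H_2(\tau)}$ is the norm of $L^2(0,\tau)$, and $\hat g(t)=\hat Ce^{\hat At}\hat B$ ranges over real models of order at most $r$.

We call $g$ a \emph{thick relaxation system} if $K\subset\mathbb R$ and \eqref{rep} holds with a positive measure $m$ on $K$ such that, for some $c,\gamma>0$,
\[
m([\lambda-\delta,\lambda+\delta])\ge c\delta^\gamma\qquad(\lambda\in K,\ 0<\delta\le1).
\]

To define ``almost every'', fix points $\xi_j\in K$ and weights $w_j>0$ with $\sum w_j<\infty$. We require, for some $c,\gamma>0$, that every closed disc with centre in $K$ and radius $\delta\le1$ contain a point $\xi_j$ with $w_j\ge c\delta^\gamma$. For example, take for each $n\ge0$ a $2^{-n}$-net of $K$ with $O(4^n)$ points, and give them weights proportional to $8^{-n}$. A property holds for \emph{almost every system} if, for every $g^0\in\mathcal S(K)$, it holds with probability one for
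\begin{equation}\label{probe}
g(t)=g^0(t)+\sum_j w_j\bigl(e^{i\theta_j}e^{\xi_jt}+e^{-i\theta_j}e^{\bar\xi_jt}\bigr),
\end{equation}
where the phases $\theta_j$ are independent and uniform. The perturbation can be arbitrarily small. This is prevalence in the sense of \citet{HSY}.

\paragraph*{The constrained condenser:}
The map $z(s)=(1+s)/(1-s)$ sends the closed left half-plane, with $\infty$, onto the closed unit disc. Put
\[
d(s,s')=\tfrac12|z(s)-z(s')|=\frac{|s-s'|}{|1-s||1-s'|}\le1,
\]
\[
U^\mu(s)=\int\log\frac1{d(s,s')}\,d\mu(s'),\qquad I(\mu)=\int U^\mu d\mu .
\]
For a signed measure of total mass zero and bounded support, $I$ is the usual logarithmic energy. We use the standard facts in \citet[Chapters I and II]{ST}. In particular, $\sqrt I$ is a Hilbert norm on measures of mass zero and finite energy.

Let $\ell$ be the measure $d\omega/4\pi$ on the axis $\{i\omega\}$. Define
\begin{equation}\label{J}
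J(\rho)=J_K(\rho)=\min\bigl\{I(\mu-\nu):\ \mu\ge0\text{ on }K,\ \ 0\le\nu\le\ell,\ \ \|\mu\|=\|\nu\|=\rho\bigr\}.
\end{equation}
The minimum is finite. It is attained by weak compactness and lower semicontinuity, because an atom at $\infty$ would have infinite energy.

Let $\mu_K$ be the probability measure on $K$ minimizing the Green energy, whose kernel is $\log|(\lambda+\bar\lambda')/(\lambda-\lambda')|$, and let $V_K$ be the minimum. Set
\begin{equation}\label{kappa}
\kappa_K=4\max_{\omega\in\mathbb R}\int\frac{|\re\lambda|}{|i\omega-\lambda|^2}\,d\mu_K(\lambda).
\end{equation}

\begin{proposition}\label{prop:J}
The function $J$ is convex and continuously differentiable on $(0,\infty)$. Moreover $J(\rho)=V_K\rho^2+h(\rho)^2$, where $h\ge0$ is convex and $h(\rho)=0$ exactly when $\rho\le1/\kappa_K$.
\end{proposition}

\begin{proof}
Let $\nu_K$ be the balayage of $\mu_K$ onto the axis. Its density is the Poisson integral of $\mu_K$, with maximum $\kappa_K/4\pi$. Up to an additive constant, the potential of $\mu_K-\nu_K$ equals $V_K$ on $K$ and $0$ on the axis. Every admissible pair of finite energy therefore satisfies
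\[
I(\mu-\nu)=V_K\rho^2+I\bigl(\mu-\nu-\rho(\mu_K-\nu_K)\bigr).
\]
Let $h(\rho)$ be the minimum of the square root of the last term. The admissible triples $(\rho,\mu,\nu)$ form a convex set, so $h$ is convex, and hence so is $J$. Also $h(\rho)=0$ if and only if $\rho\nu_K\le\ell$.

For differentiability, let $(\mu,\nu)$ be a minimizer and $U=U^\mu-U^\nu$. Since $\nu$ has bounded density, $U$ is continuous at the finite points of the axis. The nonempty closed sets $\supp\nu$ and $\supp(\ell-\nu)$ cover the axis, so they have a common point. Restrict $\ell-\nu$ and $\nu$ to a small interval about this point and normalize them to probability measures $\nu_+$ and $\nu_-$. For small $t>0$ the pairs $((1\pm t/\rho)\mu,\ \nu\pm t\nu_\pm)$ are admissible with mass $\rho\pm t$. Thus
\[
J'(\rho+)\le\frac2\rho\int U d\mu-2\int U d\nu_+,\qquad
J'(\rho-)\ge\frac2\rho\int U d\mu-2\int U d\nu_- .
\]
Shrinking the interval gives $J'(\rho+)\le J'(\rho-)$. Convexity completes the proof.
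\end{proof}

\section{The $H_2(\tau)$ error and the half-horizon Hankel operator}\label{sec:hankel}

In this section $g\in\mathcal S(K)$ is arbitrary, $\tau\ge1$, and $\lesssim$ hides absolute constants only. For an integer $k\ge0$ put $g_k=(1-d/dt)^kg$. Let $\Gamma_{k,\tau}$ be the operator on $L^2(0,\tau/2)$ with kernel $g_k(t+t')$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. Define
\[
d\tilde m_k=(1+e^{\lambda\tau})(1-\lambda)^k\,dm,\qquad
f_k(s)=\int\frac{d\tilde m_k(\lambda)}{s-\lambda},\qquad
\Lambda=\Bigl\{\frac{(2j+1)\pi i}{\tau}:j\in\mathbb Z\Bigr\}.
\]
Split $\Lambda$ into $X$, where $j$ is even, and $Y=\bar X$, where $j$ is odd. Both have spacing $4\pi/\tau$, which is the origin of the constraint in \eqref{J}.

\begin{proposition}\label{prop:lattice}
\begin{enumerate}
\item $G_\tau=f_0$ on $\Lambda$. Let $R$ be a real strictly proper rational function of degree at most $r$ with no poles on $\Lambda$. Then some real model of order at most $r$ has $\hat G_\tau=R$ on $\Lambda$, and
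\begin{equation}\label{parseval}
\|g-\hat g\|_{H_2(\tau)}^2=\frac1\tau\sum_{x\in\Lambda}|f_0(x)-R(x)|^2 .
\end{equation}
\item Consider finite sums $u(s)=\sum_{x\in X}u_x/(x-s)$ and $v(s)=\sum_{y\in Y}v_y/(y-s)$. Put $\check u(t)=\sum u_xe^{-xt}$ and $\check v(t)=\sum v_ye^{-yt}$. Then
\begin{equation}\label{form}
\int_0^{\tau/2}\check u\,\Gamma_{k,\tau}\check v\,dt=\int uv\,d\tilde m_k,\qquad
\|\check u\|^2_{L^2(0,\tau/2)}\le\int_{\re s=-1/\tau}|u|^2|ds|,
\end{equation}
and the same inequality holds for $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) On $\Lambda$ we have $e^{-x\tau}=-1$, so $\int_0^\tau e^{(\lambda-x)t}dt=(1+e^{\lambda\tau})/(x-\lambda)$. Take a minimal realization $R(s)=\hat C(sI-\hat A)^{-1}B'$. No eigenvalue of $\hat A$ lies in $\Lambda$, so we may put $\hat B=(I+e^{\hat A\tau})^{-1}B'$. Then $\hat G_\tau=R$ on $\Lambda$, and \eqref{parseval} is Parseval's identity.

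(2) We have $\int_0^{\tau/2}\check ue^{\lambda t}dt=(1+ie^{\lambda\tau/2})u(\lambda)$, and likewise for $v$ with $-i$ in place of $i$. Multiplying and integrating gives the identity. For $\re s<0$ we have $u(s)=\int_0^\infty\check ue^{st}dt$. The line integral therefore equals $2\pi\int_0^\infty|\check u|^2e^{-2t/\tau}dt$, and $2\pi/e>1$.
\end{proof}

For disjoint finite sets $S,T\subset\Lambda$, define the Loewner matrix
\[
L(T,S)=\left[\frac{f_3(x)-f_3(y)}{z(x)-z(y)}\right]_{x\in T,\,y\in S},\qquad
\delta_n=\sup_{|S|=|T|=n+1}\sigma_{n+1}(L(T,S)).
\]
The next proof uses duality for the linearized error, as in relaxations of rational minimax problems \citep{SMD,ZH}. It also uses the maximal volume principle \citep{GT}.

\begin{proposition}\label{prop:loewner}
$E_{n+3}(\tau)\lesssim\tau^{3/2}(n+1)^{3/2}\delta_n$.
\end{proposition}

\begin{proof}
Regard $f=f_3$ as a continuous function of $z$ on the compact set $\Lambda^*=z(\Lambda)\cup\{-1\}$. By continuity, $\delta_n$ is unchanged if the point $-1$ is allowed in $S$ or $T$. Fix $\epsilon>5(n+1)^{3/2}\delta_n$. In this proof $p$ and $q$ are polynomials in $z$ of degree at most $n$.

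We claim that no probability measure $\varpi$ on $\Lambda^*$ satisfies
\begin{equation}\label{dual}
\int|fq-p|^2d\varpi\ge\epsilon^2\int|q|^2d\varpi\qquad\text{for all }p,q.
\end{equation}
Suppose one does. The inequality concerns a Hermitian form in $2n+2$ variables. By Carath\'eodory's theorem we may assume that $\varpi$ has masses $\varpi_i>0$ on a set $Z$ of at most $5(n+1)^2$ points $z_i$. If $|Z|\le n+1$, then $q=1$ and an interpolating $p$ violate \eqref{dual}.

Otherwise choose $S\subset Z$ of size $n+1$ maximizing $\prod_{j}\varpi_j\prod_{i<j}|z_i-z_j|^2$, the products being over $S$. Let $l_j$ be the Lagrange polynomials of $S$. Exchanging one point shows that $\varpi_i|l_j(z_i)|^2\le\varpi_j$. For $z_i\notin S$ and $z_j\in S$, the product formula for $l_j$ has the form
\[
\sqrt{\varpi_i/\varpi_j}\;l_j(z_i)=\frac{d_id_j'}{z_i-z_j},\qquad\text{so}\qquad\max|d_i|\,\max|d_j'|\le2 .
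\]
Put $q=\sum c_jl_j/\sqrt{\varpi_j}$ and $p=\sum c_jf(z_j)l_j/\sqrt{\varpi_j}$. Then $\int|q|^2d\varpi\ge\|c\|^2$, and the left side of \eqref{dual} is $\|\operatorname{diag}(d)\,L(Z\setminus S,S)\operatorname{diag}(d')\,c\|^2$. Hence $\epsilon\le2\sigma_{n+1}(L(Z\setminus S,S))$, and this matrix has full column rank. Choose $n+1$ rows $T$ with determinant of maximal modulus. By Cramer's rule, $L(Z\setminus S,S)=NL(T,S)$ with all $|N_{ij}|\le1$. Thus $\epsilon\le2\sqrt5(n+1)^{3/2}\delta_n$, a contradiction.

By the claim and the Hahn--Banach theorem, the convex cone generated by the functions $\epsilon^2|q|^2-|fq-p|^2$ contains a strictly positive function. So there are finitely many pairs $(p_l,q_l)$ with
\[
\sum_l|fq_l-p_l|^2<\epsilon^2\sum_l|q_l|^2\qquad\text{on }\Lambda^*.
\]
Add the inequalities at $z$ and $\bar z$, and use $f(\bar z)=\overline{f(z)}$. This shows that each pair can be replaced by the two pairs formed from the real and imaginary parts of its coefficients. We may therefore assume real coefficients.

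Let $(p,q)$ be a combination of these pairs with independent real standard Gaussian coefficients. At a fixed point of $\Lambda^*$, either $\re q$ or $\im q$ has variance at least $\frac12\sum|q_l|^2>0$. H\"older's inequality gives
\[
\mathbb E|f-p/q|^{1/2}\le\bigl(\mathbb E|fq-p|^2\bigr)^{1/4}\bigl(\mathbb E|q|^{-2/3}\bigr)^{3/4}\lesssim\epsilon^{1/2}.
\]
Almost surely $q$ has no zero on the countable set $\Lambda^*$. Then $p/q$ is a proper real rational function of $s$ with no poles on $\Lambda$.

The function $P=(1-s)^3f_0-f_3$ is a real polynomial of degree at most two. Hence $R=(p/q+P)/(1-s)^3$ is strictly proper, has degree at most $n+3$, and satisfies
\[
\mathbb E\sum_{x\in\Lambda}|f_0(x)-R(x)|^{1/2}\lesssim\epsilon^{1/2}\sum_{x\in\Lambda}|1-x|^{-3/2}\lesssim\epsilon^{1/2}\tau .
\]
Since $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^{1/2}}$, some outcome has $\|f_0-R\|_{\ell^2(\Lambda)}\lesssim\epsilon\tau^2$. Now apply \eqref{parseval}.
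\end{proof}

The sets $S$ and $T$ in the definition of $\delta_n$ are arbitrary. We now dominate all of these Loewner matrices by one operator.

\begin{theorem}\label{thm:hankel}
For $g\in\mathcal S(K)$, $\tau\ge1$ and $r\ge11$,
\[
\sqrt{2/\tau}\;\sigma_{r+1}(\Gamma_{0,\tau})\le E_r(\tau)\lesssim r^{5/2}\tau^{11/2}\,\sigma_{r-10}(\Gamma_{11,\tau}).
\]
\end{theorem}

\begin{proof}
The Hankel operator of a model of order $r$ has rank at most $r$. That of $g-\hat g$ has Hilbert--Schmidt norm at most $\sqrt{\tau/2}\,\|g-\hat g\|_{H_2(\tau)}$. This proves the first inequality. For the second, put $n=r-3$ and fix disjoint $S,T\subset\Lambda$ of size $n+1$ with $\sigma=\sigma_{n+1}(L(T,S))>0$. By Proposition~\ref{prop:loewner} it suffices to prove
\begin{equation}\label{goal}
\sigma\le32\pi(n+1)\tau^4\sigma_{n-7}(\Gamma_{11,\tau}).
\end{equation}

\emph{Step 1: a symmetric form.} Let $\Pi_S$ and $\Pi_T$ be the monic polynomials in $s$ with zero sets $S$ and $T$, and put $\Pi=\Pi_S\Pi_T$. Let $d\vartheta=|1-s|^{-4}|ds|$ on the line $\re s=-1/\tau$. For polynomials in $s$ of degree at most $n$ define
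\[
\mathcal H(q,\tilde q)=\int\frac{q\tilde q}{\Pi}\,d\tilde m_3,\qquad
\|q\|_S^2=\int\frac{|q|^2}{|\Pi_S|^2}\,d\vartheta,\qquad
\|q\|_0^2=\int\frac{|q|^2}{|\Pi|}\,d\vartheta,
\]
and define $\|q\|_T$ like $\|q\|_S$. With $k_x(s)=(1-x)/(x-s)$, the entries of $L(T,S)$ are $-\frac12\int k_xk_y\,d\tilde m_3$. On the line, $|k_x(s)|\le2\tau|1-s|$. So the expansion $q/\Pi_S=\sum_{y\in S}c_yk_y$ gives $\|q\|_S^2\le4\pi(n+1)\tau^2\|c\|^2$, and likewise for $T$. It follows that
\begin{equation}\label{infsup}
\sup_{\tilde q\ne0}\frac{|\mathcal H(q,\tilde q)|}{\|\tilde q\|_T}\ge\eta\|q\|_S,\qquad
\eta=\frac{\sigma}{2\pi(n+1)\tau^2}.
\end{equation}

\emph{Step 2: balancing the two norms.} Choose a basis $e_0,\dots,e_n$ orthogonal for both $\|\cdot\|_S$ and $\|\cdot\|_T$, scaled so that $\|e_j\|_S\|e_j\|_T=1$. Put $D=\operatorname{diag}(\|e_j\|_S)$ and $H=[\mathcal H(e_i,e_j)]$. By \eqref{infsup}, $N=H^{-1}$ exists and $\|DND^{-1}\|\le1/\eta$. Since $H$ is symmetric, $N^*=\bar N$. A spectral radius is at most the norm of any similar matrix, so
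\[
\|N\|^2\le\|DN^*ND^{-1}\|\le\|D\bar ND^{-1}\|\,\|DND^{-1}\|\le\eta^{-2}.
\]
By the Cauchy--Schwarz inequality, the Gram matrix $M$ of the basis for $\|\cdot\|_0$ satisfies $|\tilde c^*Mc|\le\|Dc\|\,\|D^{-1}\tilde c\|$. As $M$ is Hermitian, $\|M\|\le\|DMD^{-1}\|\le1$. Writing $q_c=\sum c_je_j$, we have shown
\begin{equation}\label{balanced}
\sigma_{n+1}(H)\ge\eta,\qquad\|q_c\|_0\le\|c\| .
\end{equation}

\emph{Step 3: moving the poles to $X$ and $Y$.} Take a block of an even number of consecutive points of $\Lambda$ containing $S\cup T$. Let $P_X$ and $P_Y$ be the monic polynomials whose zeros are the points of the block in $X$ and in $Y$. List in order the points of the block outside $S\cup T$, and assign them alternately as zeros to monic polynomials $\Phi_1$ and $\Phi_2$. Put
\[
\psi_X=c_0\Phi_1/P_X,\qquad\psi_Y=c_0^{-1}\Phi_2/P_Y,
\]
with $c_0>0$ chosen so that $|\psi_X(-1)|=|\psi_Y(-1)|$. Then $\psi_X\psi_Y=1/\Pi$, and both factors are $O(s^{-n-1})$ at infinity.

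Fix $s$ on the line and let $\phi(\omega)=\log(|s-i\omega|/|1+i\omega|)$. The triangle inequality gives
\[
\frac1{2\tau|1-s|}\le e^{\phi(\omega)}\le2|1-s| .
\]
The function $e^{2\phi}$ is a ratio of quadratics with equal limits at $\pm\infty$. Unless constant, it takes each value at most twice. So the positive and negative variations of $\phi$ are each at most $\log(4\tau|1-s|^2)$. Now $\log|\psi_X(s)/\psi_Y(s)|$ is the sum of two alternating sums of $\phi$, each over an even number of ordered points. Hence $|\psi_X/\psi_Y|^{\pm1}\le16\tau^2|1-s|^4$, and
\begin{equation}\label{psi}
|\psi_X(s)|^2,\ |\psi_Y(s)|^2\le\frac{16\tau^2|1-s|^4}{|\Pi(s)|}.
\end{equation}

\emph{Step 4: comparison.} Restrict $c$ to the subspace of codimension four on which $(1-s)^4$ divides $q_c$. Then $u_c=q_c\psi_X/(1-s)^4$ and $v_c=q_c\psi_Y/(1-s)^4$ are strictly proper, with simple poles in $X$ and $Y$ respectively. By \eqref{form}, \eqref{balanced} and \eqref{psi}, the maps $c\mapsto\check u_c$ and $c\mapsto\check v_c$ have norm at most $4\tau$, and
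\[
c^TH\tilde c=\int u_cv_{\tilde c}\,d\tilde m_{11}=\int_0^{\tau/2}\check u_c\,\Gamma_{11,\tau}\check v_{\tilde c}\,dt .
\]
By interlacing, the singular value of index $n-7$ of the restricted form is at least $\sigma_{n+1}(H)$. Therefore $\eta\le16\tau^2\sigma_{n-7}(\Gamma_{11,\tau})$, which is \eqref{goal}.
\end{proof}

\section{The optimal error over a restricted time interval}\label{sec:law}

For $S=\{x_1,\dots,x_r\}\subset\Lambda$ and $\bl=(\lambda_1,\dots,\lambda_r)$, put $\mathcal C(S,\bl)=\det[1/(x_i-\lambda_j)]$. Cauchy's determinant formula reads
\begin{equation}\label{cauchy}
|\mathcal C(S,\bl)|=\frac{\Delta(S,\bl)}{\prod_i|1-x_i||1-\lambda_i|},\qquad
\Delta(S,\bl)=\frac{\prod_{i<j}d(x_i,x_j)\,d(\lambda_i,\lambda_j)}{\prod_{i,j}d(x_i,\lambda_j)} .
\end{equation}
The following discretization argument is of a standard kind; compare \citet{DS} and \citet{BG}.

\begin{proposition}\label{prop:fekete}
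Let $\tau\to\infty$ and $r/\tau\to\rho\in(0,\infty)$.
\begin{enumerate}
\item Let $K'$ be a compact neighbourhood of $K$ in the open left half-plane. Uniformly over $\bl\in(K')^r$ and over $S\subset X$ or $S\subset Y$,
\[
\tau^{-2}\log\Delta(S,\bl)^2\le-J_{K'}(\rho)+o(1).
\]
Moreover $J_{K'}(\rho)\to J(\rho)$ as $K'$ shrinks to $K$.
\item Let $r=\lfloor\rho\tau\rfloor$ and $\epsilon>0$. There are sets $S\subset X$, contained in a fixed bounded interval, and $\bl\in K^r$ with
\[
\tau^{-2}\log\bigl(\Delta(S,\bl)\Delta(\bar S,\bl)\bigr)\ge-J(\rho)-\epsilon-o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Along a subsequence, the counting measures of $\bl$ and $S$, divided by $\tau$, converge weakly to measures $\mu$ and $\nu$ of mass $\rho$. Away from $\infty$ we have $\nu\le\ell$. In the two self-interaction sums of $-\log\Delta^2$, truncate the kernel $\log(1/d)$ at height $M$. The missing diagonal terms are $O(Mr)$. The kernel in the mixed sum is continuous. Letting $\tau\to\infty$ and then $M\to\infty$ gives
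\[
\liminf\bigl(-\tau^{-2}\log\Delta^2\bigr)\ge I(\mu-\nu)\ge J_{K'}(\rho).
\]
Finally $J_{K'}\le J$, and lower semicontinuity, applied to a weak limit of minimizers, gives the convergence.

(2) Take a minimizer for a mass $\rho'>\rho$, symmetric about the real axis by convexity. Scale its first measure down to mass $\rho$. Restrict the second to a symmetric bounded interval that carries mass $\rho$. The kernel is nonnegative, so the two self-energies do not increase. The mixed term changes by $O(\rho'-\rho)$. For $\rho'$ close to $\rho$, the resulting pair satisfies $I(\mu-\nu)\le J(\rho)+\epsilon$.

Include $i\omega\in X$ in $S$ whenever $\lfloor\tau\nu(i(-\infty,\omega])\rfloor$ exceeds its value at the preceding point of $X$. The increments are at most one, so $|S|=r$. The counting measures of $S$ and $\bar S$, divided by $\tau$, tend to $\nu$. Their discrete energies, divided by $\tau^2$, tend to $I(\nu)$. Indeed, the spacing is at least $4\pi/\tau$, so pairs closer than $\delta$ contribute $O(\delta\log(1/\delta))$. Now draw the $\lambda_j$ independently from $\mu/\rho$. The expectation of $-\tau^{-2}\log(\Delta(S,\bl)\Delta(\bar S,\bl))$ tends to $I(\mu-\nu)$, and some outcome does not exceed the expectation.
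\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K$ be a regular compact subset of the open left half-plane, symmetric about the real axis. All limits are taken as $\tau\to\infty$ and $r/\tau\to\rho\in(0,\infty)$.
\begin{enumerate}
\item Every $g\in\mathcal S(K)$ satisfies
\[
\limsup\frac1{\tau^2}\sum_{j=0}^{r-1}\log E_j(\tau)\le-J(\rho)=-\int_0^\rho J'(t)\,dt .
\]
\item Every thick relaxation system, and almost every system in $\mathcal S(K)$, satisfies
\[
\lim\frac1\tau\log E_r(\tau)=\lim\frac1\tau\log\sigma_r(\Gamma_{k,\tau})=-J'(\rho)
\]
simultaneously for all $\rho$ and all fixed $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ and write $\sigma_j=\sigma_j(\Gamma_{k,\tau})$. The functions $\sqrt{2/\tau}\,e^{-xt}$, $x\in X$, form an orthonormal basis of $L^2(0,\tau/2)$, and so do those with $x\in Y$. By \eqref{form}, the $\sigma_j$ are the singular values of the matrix
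\[
\left[\frac2\tau\int\frac{d\tilde m_k(\lambda)}{(x-\lambda)(y-\lambda)}\right]_{x\in X,\,y\in Y}.
\]
By Andr\'eief's identity, its minor with $r$ rows $S$ and $r$ columns $T$ is
\begin{equation}\label{minor}
\mathcal D(S,T)=\frac{(2/\tau)^r}{r!}\int\mathcal C(S,\bl)\,\mathcal C(T,\bl)\prod_{j=1}^rd\tilde m_k(\lambda_j).
\end{equation}
The product $\sigma_1\cdots\sigma_r$ is the norm of the $r$th exterior power. It lies between $\sup|\mathcal D(S,T)|$ and $(\sum_{S,T}|\mathcal D(S,T)|^2)^{1/2}$.

\emph{Upper bound.} From \eqref{cauchy} and $\sum_\Lambda|1-x|^{-2}\le\tau/2$ we get $\sigma_1\cdots\sigma_r\le e^{O(r)}\sup\Delta^2$. Apply Proposition~\ref{prop:fekete}(1) and shrink $K'$. This gives
\begin{equation}\label{upper}
\limsup\tau^{-2}\log(\sigma_1\cdots\sigma_r)\le-J(\rho).
\end{equation}
Statement (1) follows from Theorem~\ref{thm:hankel} and \eqref{upper} with $k=11$, since $E_0,\dots,E_{10}$ are bounded in $\tau$.

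\emph{Lower bound.} Let $\tau$ run through the integers, let $\rho$ be rational, and put $r=\lfloor\rho\tau\rfloor$. We show for both classes of systems that
\begin{equation}\label{lower}
\liminf\tau^{-2}\log(\sigma_1\cdots\sigma_r)\ge-J(\rho).
\end{equation}
Fix a rational $\epsilon>0$, take $S$ from Proposition~\ref{prop:fekete}(2), and put $\Psi(\bl)=\mathcal C(S,\bl)\mathcal C(\bar S,\bl)$. Then
\begin{equation}\label{Psi}
\tau^{-2}\log\max_{K^r}|\Psi|\ge-J(\rho)-\epsilon-o(1).
\end{equation}
We use the usual Bernstein--Markov argument \citep[Chapter 4]{StT}. As a function of one variable, $\Psi$ is rational with at most $2r$ poles, all in a fixed bounded part of the axis. By the maximum principle, $\log(|\Psi|/\max_K|\Psi|)$ is at most the sum of the Green functions with these poles, extended by zero outside the unbounded component. By regularity this sum is at most $\epsilon r$ on a fixed neighbourhood of $K$. Cauchy's estimate now gives the following for large $r$.
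\begin{itemize}
\item[$(*)$] With all variables but one fixed, $|\Psi|$ is at least half its maximum over $K$ on some closed disc of radius $e^{-2\epsilon r}$ centred in $K$.
\end{itemize}

For a thick relaxation system, $\Psi=|\mathcal C(S,\bl)|^2$ on $K^r$ and $\tilde m_k\ge m$. Apply $(*)$ to each variable of \eqref{minor} in turn. We obtain
\begin{equation}\label{minorlow}
|\mathcal D(S,\bar S)|\ge e^{-2\gamma\epsilon r^2-O(\tau\log\tau)}\max_{K^r}|\Psi| .
\end{equation}

For the system \eqref{probe}, start from a maximizer of $|\Psi|$. Using $(*)$, replace its coordinates one at a time by points $\xi_{j_1},\dots,\xi_{j_r}$ of weight at least $ce^{-2\gamma\epsilon r}$. This loses a factor of at most $2^r$. The indices are distinct because $\Psi$ remains nonzero. Condition on all other phases and write $\zeta_l=e^{i\theta_{j_l}}$. Then
\[
\mathcal D(S,\bar S)=\det\Bigl(M_0+\sum_{l=1}^r(\zeta_lM_l+\zeta_l^{-1}M_l')\Bigr),
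\]
where $M_l$ and $M_l'$ have rank one for $l\ge1$. Hence $\zeta_1\cdots\zeta_r\,\mathcal D(S,\bar S)$ is a polynomial of degree at most two in each $\zeta_l$. The coefficient of $\zeta_1^2\cdots\zeta_r^2$ does not depend on $M_0$. It equals
\[
\alpha=\det\sum_{l=1}^rM_l=\Psi(\xi_{j_1},\dots,\xi_{j_r})\prod_{l=1}^r\frac2\tau\,w_{j_l}\bigl(1+e^{\xi_{j_l}\tau}\bigr)(1-\xi_{j_l})^k .
\]
At a uniform point of the unit circle, a monic quadratic has modulus below $\delta$ with probability $O(\sqrt\delta)$. Induction on the number of variables gives
\[
\mathbb P\bigl(|\mathcal D(S,\bar S)|<\delta^r|\alpha|\bigr)=O(r\sqrt\delta).
\]
For $\delta=\tau^{-6}$ these probabilities are summable. By the Borel--Cantelli lemma, \eqref{minorlow} holds almost surely for all large $\tau$. Only countably many triples $(k,\rho,\epsilon)$ are involved. In both cases \eqref{lower} follows from \eqref{Psi} and \eqref{minorlow} as $\epsilon\to0$.

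\emph{Individual singular values.} Let $\rho_1<\rho_2$ be positive rationals. By \eqref{upper} and \eqref{lower}, the average of $\tau^{-1}\log\sigma_j$ over $\rho_1\tau<j\le\rho_2\tau$ tends to
\[
-\frac{J(\rho_2)-J(\rho_1)}{\rho_2-\rho_1}.
\]
The $\sigma_j$ decrease in $j$. Taking such intervals just below and just above an arbitrary $\rho$, and using Proposition~\ref{prop:J}, we get $\tau^{-1}\log\sigma_r\to-J'(\rho)$. The $\sigma_j$ increase with $\tau$, so the limit extends to real $\tau$. Theorem~\ref{thm:hankel} transfers it to $E_r(\tau)$.
\end{proof}

\begin{remark}
The proof of (1) uses only a bound on the total variation of $m$. For convex $K$, it is therefore uniform over all state dimensions and all systems with numerical range of $A$ in $K$ and $\|B\|\|C\|\le1$. Statement (2) necessarily concerns systems of infinite order. It also describes their discretizations, as long as the discretization error is small compared with $E_r(\tau)$.
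\end{remark}

\subsection{Comparison with the infinite horizon}

The singular values used by TL-BT on $[0,\tau]$ are those of $\Gamma_{0,2\tau}$. The ordinary Hankel singular values are those of $\Gamma_{0,\infty}$.

\begin{theorem}\label{thm:critical}
Let $g$ satisfy the conclusion of Theorem~\ref{thm:main}(2). Let $r\to\infty$ and $\tau/r\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item $E_r(\infty)=e^{-2rV_K+o(r)}$.
\item The two limits
\[
\lim\frac1r\log\frac{E_r(\infty)}{E_r(\tau)},\qquad
\lim\frac1r\log\frac{\sigma_{r+1}(\Gamma_{0,2\tau})}{E_r(\tau)}
\]
exist. Both are zero if $\kappa\ge\kappa_K$, and both are positive if $\kappa<\kappa_K$.
\item If $g$ is a thick relaxation system, every fixed point $\hat g$ of IRKA with $r$ distinct positive interpolation points satisfies $\|g-\hat g\|_{H_2(\tau)}\ge e^{-2rV_K-o(r)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Extend $\Gamma_{k,\tau}$ by zero. Then $\|\Gamma_{k,\infty}-\Gamma_{k,\tau}\|=O(e^{-\alpha\tau})$ for some $\alpha>0$. Choose $\kappa'\ge\kappa_K$ with $\alpha\kappa'>2V_K$. Theorem~\ref{thm:main} at horizon $\kappa'r$ and Proposition~\ref{prop:J} give
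\begin{equation}\label{infsv}
\sigma_r(\Gamma_{k,\infty})=e^{-2rV_K+o(r)},\qquad E_r(\infty)\ge E_r(\kappa'r)=e^{-2rV_K+o(r)}.
\end{equation}
The transfer function of $g_1$ is $G_1=(1-s)G+g(0)$. By \citet{AAK}, there are a stable rational $R$ of degree at most $r$ and a bounded holomorphic $F$ on the left half-plane with $\|G_1-R-F\|_{L^\infty(i\mathbb R)}=\sigma_{r+1}(\Gamma_{1,\infty})$. By uniqueness $R$ can be taken real. Dividing by $1-s$ and taking the stable part gives $E_r(\infty)\le\sigma_{r+1}(\Gamma_{1,\infty})$.

(2) Put $\rho=1/\kappa$ and $\chi=(h^2)'=2hh'_+$, where $h'_+$ is the right derivative. The two limits are $\kappa\chi(\rho)$ and $\kappa(\chi(\rho)-2\chi(\rho/2))$. They vanish for $\rho\le1/\kappa_K$. Let $\rho>1/\kappa_K$. The convex function $h$ vanishes on $(0,1/\kappa_K]$, so $h'_+(\rho)>0$, $h(\rho/2)<h(\rho)/2$ and $h'_+(\rho/2)\le h'_+(\rho)$. Both limits are then positive.

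(3) Realize the system in $L^2(m)$, with $A$ multiplication by $\lambda$ and $B=1$. Let $-\hat\lambda_i$ be the interpolation points and $Q=\prod(\lambda+\hat\lambda_i)$. IRKA projects orthogonally onto $\{p/Q:\deg p<r\}$. The component of $1$ orthogonal to this space is $q/Q$, where $q$ is the monic orthogonal polynomial of degree $r$ for $m/Q^2$. The zeros of $q$ are the reduced poles, which at a fixed point are the $\hat\lambda_i$. Thus $e=g-\hat g$ satisfies
\[
e(0)=\int\prod_i\Bigl(\frac{\lambda-\hat\lambda_i}{\lambda+\hat\lambda_i}\Bigr)^2dm
=\int2|\lambda|\operatorname{dist}_{L^2(0,\infty)}\bigl(e^{\lambda t},\operatorname{span}_ie^{\hat\lambda_it}\bigr)^2dm ,
\]
by M\"untz's distance formula. Without the factor $2|\lambda|$, the last integral is the trace of a compression of $\Gamma_{0,\infty}\ge0$ to codimension $r$. It is then at least $\sigma_{r+1}(\Gamma_{0,\infty})$, and \eqref{infsv} gives $e(0)\ge e^{-2rV_K-o(r)}$.

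The function $e$ has the form \eqref{rep} with a measure of variation at most $2\|m\|$ on the convex hull of $K$. On $[0,1]$ it therefore differs from its Taylor polynomial $P$ of degree $r$ by at most $e^{O(r)}/r!$. The Legendre expansion gives $|P(0)|\le(r+1)\|P\|_{L^2(0,1)}$, and the claim follows.
\end{proof}

For $\kappa\ge\kappa_K$, an $H_2$ optimal model computed without reference to $\tau$ is thus within a factor $e^{o(r)}$ of the time-limited optimum. For $\kappa<\kappa_K$, the TL-BT singular values overestimate the optimal error by an exponential factor. On thick relaxation systems IRKA is then exponentially suboptimal as well.

\section{Time-limited interpolation at points known in advance}\label{sec:interp}

Let $K=[-b,-a]$ with $0<a<b$. Write $\mathbf K$ and $\mathbf E$ for the complete elliptic integrals, and $k'=\sqrt{1-k^2}$ for the complementary modulus. The measure $\mu_K$ is classical: its density is proportional to $((\lambda^2-a^2)(b^2-\lambda^2))^{-1/2}$. The maximum in \eqref{kappa} occurs at $\omega=0$, and
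\begin{equation}\label{intervalkappa}
V_K=\frac{\pi\mathbf K(k_0)}{\mathbf K(k_0')},\qquad
\kappa_K=\frac{2\pi}{a\,\mathbf K(k_0')},\qquad k_0=\frac ab .
\end{equation}
For $\rho\le1/\kappa_K$ the minimizer in \eqref{J} is $(\rho\mu_K,\rho\nu_K)$. The next proposition covers all other $\rho$.

\begin{proposition}\label{prop:interval}
For $\beta>0$ put $\zeta_a=(\sqrt{a^2+\beta^2}-a)/\beta$, $\zeta_b=(\sqrt{b^2+\beta^2}-b)/\beta$ and $k=\zeta_b/\zeta_a$. Then
\begin{equation}\label{elliptic}
\rho=\frac\beta{4\pi}\Bigl(\frac{\mathbf K(k')}{\zeta_a}+\zeta_a\mathbf E(k')\Bigr)
\quad\text{implies}\quad
J'(\rho)=\frac\beta2\Bigl(\frac{\mathbf K(k)}{\zeta_a}+\zeta_a\bigl(\mathbf K(k)-\mathbf E(k)\bigr)\Bigr).
\end{equation}
Every $\rho>1/\kappa_K$ arises in this way. The optimal $\nu$ has density $1/4\pi$ for $|\omega|\le\beta$. At $|\omega|=\frac\beta2(\eta+1/\eta)$ with $\eta>1$, its density is
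\begin{equation}\label{density}
\frac{1-\varphi(\eta)+\varphi(1/\eta)}{4\pi},\qquad
\varphi(\eta)=\frac{\eta^2}{\sqrt{(\eta^2+\zeta_a^2)(\eta^2+\zeta_b^2)}} .
\end{equation}
\end{proposition}

\begin{proof}
The map $s=\frac\beta2(\zeta-1/\zeta)$ takes $\re\zeta>0$ conformally onto the plane slit along the rays $\{i\omega:|\omega|\ge\beta\}$. The left half-plane corresponds to $|\zeta|<1$, and $K$ to $[\zeta_b,\zeta_a]$. Let $Q(\zeta)=\sqrt{(\zeta^2-\zeta_a^2)(\zeta^2-\zeta_b^2)}$, with cuts $\pm[\zeta_b,\zeta_a]$ and $Q\sim\zeta^2$ at infinity. Define
\[
w=-\frac\beta4\int_0^\zeta\frac{1+t^2}{Q(t)}\,dt,\qquad
U(s)=\re w+\tfrac12\max(\re s,0),\qquad\text{so that}\qquad\frac{dw}{ds}=-\frac{\zeta^2}{2Q}.
\]
The period of $w$ is imaginary, so $\re w$ is single valued. It vanishes on the rays, and on $K$ it has the constant value
\[
F=\frac\beta4\int_0^{\zeta_b}\frac{1+t^2}{|Q(t)|}\,dt .
\]
As $\zeta\to\infty$ we have $\re w=-\frac12\re s+o(1)$. Hence $U$ is continuous on the sphere, harmonic off $K$ and the axis, and zero at infinity.

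Write $\Delta U=-2\pi(\mu-\nu)$, with $\mu$ on $K$ and $\nu$ on the axis. The maximum principle gives $\re w\le F$. So $\mu\ge0$, with mass
\[
\rho=\frac\beta{4\pi}\int_{\zeta_b}^{\zeta_a}\frac{1+t^2}{|Q(t)|}\,dt .
\]
For $|\omega|<\beta$ only the second term of $U$ contributes to $\nu$, and it gives the density $1/4\pi$. The right and left sides of the upper ray correspond to $\zeta=i\eta$ and $\zeta=i/\eta$. There $dw/ds$ equals $-\varphi(\eta)/2$ and $-\varphi(1/\eta)/2$. This gives \eqref{density}. Since $\varphi$ increases from $0$ to $1$, we have $0\le\nu\le\ell$. The density is $O(\omega^{-2})$ and $U$ is bounded. Therefore $\|\nu\|=\|\mu\|$, and $U$ differs from $U^\mu-U^\nu$ by a constant.

For $0<\omega<\beta$ we have $\zeta=e^{i\theta}$ with $0<\theta<\pi/2$, and
\[
\frac{d}{d\omega}U(i\omega)=\frac12\im\bigl[(1-\zeta_a^2\zeta^{-2})^{-1/2}(1-\zeta_b^2\zeta^{-2})^{-1/2}\bigr]<0 .
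\]
Thus $U\ge0$ on the part of the axis where $\nu=\ell$, and $U=0$ on the rest. Every admissible pair $(\mu',\nu')$ of any mass $\rho'$ consequently satisfies
\[
I(\mu'-\nu')-I(\mu-\nu)\ge2\int U\,d(\mu'-\mu)-2\int U\,d(\nu'-\nu)\ge2F(\rho'-\rho).
\]
So $(\mu,\nu)$ is optimal and $J'(\rho)=2F$. The two integrals are those in \eqref{elliptic}. Finally, $\rho$ is continuous in $\beta$, tends to $1/\kappa_K$ as $\beta\to0$, and is at least $\beta/8$.
\end{proof}

The measure $\nu$ tells us where to interpolate. Put $N(\omega)=\lfloor2\tau\nu(i[0,\omega])\rfloor$ and
\begin{equation}\label{nodes}
S=\Bigl\{\frac{(2j+1)\pi i}\tau:\ j\ge0,\ \ N\Bigl(\frac{2\pi(j+1)}\tau\Bigr)>N\Bigl(\frac{2\pi j}\tau\Bigr)\Bigr\}.
\end{equation}
Each increment is at most one, so $r=|S|=\lceil\rho\tau\rceil-1$. The set $S\cup\bar S$ contains every point of $\Lambda$ with $|\omega|\le\beta-\pi/\tau$. For $\rho\le1/\kappa_K$ we set $\beta=0$.

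\begin{algorithm}[h]
\caption{Time-limited interpolation at equilibrium points}\label{alg}
\KwIn{$A=A^T$ with spectrum in $[-b,-a]$, a vector $B=C^T$, and $\tau,\rho>0$}
\KwOut{$\hat A,\hat B,\hat C$ of order $r=\lceil\rho\tau\rceil-1$}
1. Compute $S$ from \eqref{nodes} and put $\tilde B=(I+e^{A\tau})B$\;
2. $V=[(xI-A)^{-1}\tilde B]_{x\in S}$, \quad $W=[(xI-A)^{-1}B]_{x\in S}$, \quad $Z^*=(W^*V)^{-1}W^*$\;
3. $\hat A=Z^*AV$, \quad $\hat B=(I+e^{\hat A\tau})^{-1}Z^*\tilde B$, \quad $\hat C=CV$\;
\end{algorithm}

The columns of $V$ span the time-limited Krylov space of \citet{Das} at the points $S$. The left space and the formula for $\hat B$ differ from theirs. The matrices are complex, but the impulse response is real.

\begin{theorem}\label{thm:alg}
Fix $0<a<b$ and $\rho>0$. Apply Algorithm~\ref{alg} to a symmetric SISO system with spectrum in $[-b,-a]$ and McMillan degree at least $r$, finite or infinite. Then $\hat g$ is a positive combination of $r$ exponentials with exponents in $[-b,-a]$. It satisfies $\hat G_\tau=G_\tau$ on $S\cup\bar S$, and
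\[
\|g-\hat g\|_{H_2(\tau)}\le\|B\|^2e^{-\tau J'(\rho)+o(\tau)} ,
\]
where the $o(\tau)$ term depends only on $a,b,\rho$. For a thick relaxation system on $[-b,-a]$, the error is thus at most $e^{o(r)}E_r(\tau)$.
\end{theorem}

\begin{proof}
Let $m\ge0$ be the spectral measure of the system, of mass $\|B\|^2$, and put $\Pi(s)=\prod_{x\in S}(s^2+|x|^2)$. As in \citet{GL}, take the $r$-point Gauss rule of $\tilde m_0/\Pi$ and multiply it by $\Pi$. This gives a positive measure $\hat m$ with $r$ atoms in $K$ such that
\begin{equation}\label{gauss}
\int\frac P\Pi\,d(\tilde m_0-\hat m)=0\qquad(\deg P\le2r-1).
\end{equation}
Let $q$ be the monic polynomial vanishing at the atoms. The choice $P=\Pi-q^2$ shows that $\|\hat m\|\le\|\tilde m_0\|\le2\|B\|^2$.

Each entry of $W^*V$, $W^*AV$, $W^*\tilde B$ and $CV$ is the integral against $\tilde m_0$ of a function $P/\Pi$ as in \eqref{gauss}. These entries are unchanged when $\tilde m_0$ is replaced by $\hat m$. For a measure with $r$ atoms the projection is only a change of basis. Hence $W^*V$ is invertible and
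\[
\hat g(t)=\int\frac{e^{\lambda t}}{1+e^{\lambda\tau}}\,d\hat m,\qquad
\hat G_\tau(x)=\int\frac{d\hat m}{x-\lambda}\quad(x\in\Lambda).
\]
Interpolation on $S\cup\bar S$ follows from \eqref{gauss}.

Let $(\mu,\nu)$ be the minimizer in \eqref{J}. Choose polynomials $p$ of degree $r$ with zeros in $K$, whose counting measures divided by $\tau$ tend to $\mu$. Put $\varrho=p^2/\Pi$. For $x\in\Lambda\setminus(S\cup\bar S)$, the function $(1-\varrho(\lambda)/\varrho(x))/(x-\lambda)$ has the form in \eqref{gauss}. Therefore
\[
|G_\tau(x)-\hat G_\tau(x)|=\left|\int\frac{\varrho(\lambda)}{\varrho(x)}\,\frac{d(\tilde m_0-\hat m)}{x-\lambda}\right|
\le\frac{4\|B\|^2}{|x+a|}\,\frac{\max_K|\varrho|}{|\varrho(x)|}.
\]
The counting measure of $S\cup\bar S$, divided by $\tau$, tends to $2\nu$. Up to a constant, the continuous potential $U^\mu-U^\nu$ equals $J'(\rho)/2$ on $K$ and $0$ for $|\omega|\ge\beta$, including $\infty$. This was shown in Proposition~\ref{prop:interval} for $\beta>0$ and in Proposition~\ref{prop:J} for $\beta=0$. All the points $x$ under consideration have $|\omega|\ge\beta-\pi/\tau$. Apply the principle of descent \citep[Theorem I.6.8]{ST} to the zeros of $\varrho$ on $K$ and to its poles on the axis. Uniformly in these $x$,
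\[
\max_K|\varrho|/|\varrho(x)|\le e^{-\tau J'(\rho)+o(\tau)} .
\]
The bound now follows from \eqref{parseval} and $\tau^{-1}\sum_\Lambda|x+a|^{-2}\le1/(2a)$. The last statement follows from Theorem~\ref{thm:main}(2).
\end{proof}

\section{Numerical Example}\label{sec:num}

Take $K=[-1000,-1]$. Formula \eqref{intervalkappa} gives $\kappa_K\approx0.758$ and $2V_K\approx1.19$. Table~\ref{tab} lists the decay rate per state, $J'(\rho)/\rho=-\lim r^{-1}\log E_r(\tau)$. The entries are evaluations of \eqref{elliptic}, not simulations.

\begin{table}[h]
\centering
\caption{Optimal decay rate per state for $K=[-1000,-1]$.}\label{tab}
\begin{tabular}{lcccc}\toprule
$\beta$ & $0$ & $10$ & $100$ & $1000$\\ \midrule
$\tau/r$ & $\ge0.758$ & $0.154$ & $0.0232$ & $0.0036$\\
$J'(\rho)/\rho$ & $1.19$ & $1.33$ & $1.84$ & $3.23$\\ \bottomrule
\end{tabular}
\end{table}

The gain sets in slowly. At one fifth of the critical horizon the rate has improved by about $12\%$, and large gains need much shorter horizons. This agrees qualitatively with the experiments of \citet{Das}.

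\section{Conclusion}\label{sec:concl}

On the exponential scale, a finite horizon has one effect on optimal $H_2$ reduction: it limits the charge density on the imaginary axis to $\tau/4\pi$. We proved this for almost every SISO system with singularities in a given regular compact subset of the open left half-plane, and for thick relaxation systems. For these systems it yields the exact rate of the optimal error and the horizon below which time-limited reduction improves that rate. For symmetric systems with spectrum in an interval, it also yields interpolation points that attain the rate without iteration. We have not determined the subexponential factors, the rate attained by LT-IRKA itself, or the law for several inputs and outputs.

\end{document}
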